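# Unbounded Gaps Between Consecutive Levels of Local ℓ₁-Embeddability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Sherali-Adams strengthenings of the SPARSEST CUT SDP differ from one another by more than constant factors. For every fixed $t\ge4$, we construct $n$-vertex instances with non-uniform demands on which $t+1$ rounds of the linear program beat the SDP with $t$ rounds by a factor $\exp(\Omega_t(\sqrt{\log\log n}))$.

We also construct negative type metrics whose $t$-point sub-metrics embed isometrically into $\ell_1$, but which need this much distortion to acquire the same property on $t+1$ points. Other such metrics need this much distortion to become feasible for just five Sherali-Adams rounds.

All three results come from one amplification theorem. If a solution at a fixed level violates a homogeneous linear inequality on distances, however slightly, then there are solutions at that level that are far from every metric obeying the inequality. Without the semidefinite constraint, the factors improve to $(\log n)^{\Omega_t(1)}$.

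## 1 Introduction

The SPARSEST CUT problem optimizes a ratio of two linear functions over $\ell_1$ metrics, and its relaxations replace $\ell_1$ by a larger class. The Goemans-Linial SDP uses negative type metrics. Khot and Saket [KS09] and Raghavendra and Steurer [RS09] studied two ways of shrinking this class. One may require the metric to be *$t$-locally $\ell_1$*, meaning that every $t$ points embed isometrically into $\ell_1$. More strongly, one may add $t$ rounds of the Sherali-Adams hierarchy. As in [KS09], this means mutually consistent distributions over the cuts of all sets of at most $t$ vertices.

Both papers show that every fixed level has an unbounded integrality gap. Such a result compares level $t$ with the true optimum. It leaves open the possibility that any two fixed levels agree, on every instance, up to a factor depending only on the two levels. In that case local $\ell_1$-embeddability would carry no bi-Lipschitz information about a negative type metric. In this paper we compare the levels with each other.

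### Consecutive levels

We show that a single extra round can make an unbounded difference, even when the SDP is given only to the weaker relaxation.

**Theorem (Informal).** *Fix $t\ge4$. There are $n$-vertex instances of non-uniform* SPARSEST CUT *on which the value of $t+1$ Sherali-Adams rounds is $\exp(\Omega_t(\sqrt{\log\log n}))$ times that of the SDP with $t$ rounds. There are also $n$-point, $t$-locally $\ell_1$ metrics of negative type that have this distortion from every $(t+1)$-locally $\ell_1$ metric.*

### Local ℓ₁-embeddability versus Sherali-Adams

In [KS09], local embeddability is deduced from Sherali-Adams feasibility. The difference between the two is that local embeddings need to agree only on pairs of points. We show that there is no converse, even up to constant distortion.

**Theorem (Informal).** *Fix $t\ge 4$. There are $n$-point, $t$-locally $\ell_1$ metrics of negative type that have distortion $\exp(\Omega_t(\sqrt{\log\log n}))$ from every metric feasible for five Sherali-Adams rounds.*

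Five cannot be lowered, since four rounds give only the triangle inequality.

### Amplification

Both theorems follow from a general principle (Theorem 1). At any fixed level, one finite solution violating a homogeneous linear inequality can be turned into solutions of unbounded distortion from all metrics obeying that inequality. So the worst-case factor by which one of these relaxations beats another is either at most 1 or unbounded. Applied to a five-point example, the principle gives another disproof of the Goemans-Linial conjecture.

### Earlier work

Khot and Vishnoi [KV05] first disproved that conjecture. The gap of the Goemans-Linial SDP is now known to be $\Theta(\sqrt{\log n})$, by Naor and Young [NY18] and Chang, Naor and Ren [CNR24]. For the SDP with $t$ rounds, Kane and Meka [KM13], building on the short code of Barak et al. [BGH+15], obtained a gap of $\exp(\Omega(\sqrt{\log\log n}))/t$ with uniform demands. Recent preprints announce a nearly tight Goemans-Linial gap for uniform demands, and NP-hardness of every constant factor [Ope26a, Ope26b].

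All of these results concern the true optimum. Ours reach the order of the Kane-Meka bound with the optimum replaced by the next level. We are not aware of an earlier unbounded separation between two fixed levels of the SDP with Sherali-Adams rounds. The closest result we know is by O'Donnell and Zhou [OZ13], who showed that a different proof system, degree-4 sum-of-squares, certifies the value of known BALANCED SEPARATOR gap instances.

There are two precedents for amplification. Gupta, Talwar and Witmer [GTW13] substitute an instance recursively for edges and reach a Sherali-Adams gap of $2-\varepsilon$. Mendel and Naor [MN08] prove that if a class of spaces fails to contain some finite metric almost isometrically, then some $n$-point metrics need distortion $(\log n)^{\Omega(1)}$ to embed into it. Their examples are arbitrary metrics. Ours must remain feasible for the SDP and the local constraints.

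### Other hierarchies

Our bounds are for fixed $t$ and general demands. With the SDP they fall short of the upper bound $O(\sqrt{\log n})$ that follows from [CNR24]. Without it they are tight up to the exponent, by Bourgain's theorem [Bou85]. We do not prove an amplification theorem for Lasserre solutions.

## 2 Overview of Our Construction

### High level strategy

Give $K_{2,3}$ distance $3$ on its six edges and $5$ on its four other pairs. This metric has negative type. In $\ell_1$, the average long distance on such a configuration is at most $3/2$ times the average short distance, whereas here the ratio is $5/3$.

Suppose a space contained copies of this gadget at $L$ scales, with the short pairs of each scale distributed exactly as the long pairs of the next. Averaging, in the manner of Enflo [Enf69], would force distortion $(10/9)^L$. The task is to build such a space, for an arbitrary gadget, while remaining feasible.

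### Gluing along pairs

Local distributions can be glued along a pair of points without losing a single round. Hence any tree of gadgets is feasible. Propagation along trees is familiar from [dlVKM07, CMM09]. The averaging, however, needs a finite graph with no boundary apart from the two extreme scales. We use covers of a small graph $H$ that records which pairs have equal length. Passing to a cover never harms the averaging, so we may do it twice.

### A cover carrying vectors

The first cover $G$ has large girth. It carries vectors whose inner products imitate the tree solution along all short paths. This is a quantitative instance of approximating representations of free groups by finite ones [LS04]. The vectors of distant gadgets may still be correlated by accident.

### A cover that separates distant gadgets

The second cover has a random partition that rarely cuts an edge and almost always separates two given nodes that are far apart in $G$. The idea comes from the walls in homology covers of Arzhantseva, Guentner and Špakula [AGS12] (see also [Ost12]). We reduce the size using Reed-Muller codes, following [BGH+15]. Making different parts orthogonal removes the accidental correlations.

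### Correction step

As in [KS09], we sample independently on the clusters of a small set. We then remove the small inconsistencies by adding noise, as in [KS09, RS09].

### Organization of the paper

Section 3 gives the definitions and formal statements. Section A treats gluing, and Section B builds the covers. Sections C and D construct the solution and prove the amplification theorem. Section E supplies the three finite examples to which it is applied.

## 3 Preliminaries

Metrics are allowed to have zero distances.

**Definition 1.** An instance of non-uniform SPARSEST CUT gives each pair $e$ in a finite set $V$ a weight $\mathbf{wt}(e)\ge0$ and a demand $\mathbf{dem}(e)\ge0$. The value of a metric $d$ is
$$\frac{\sum_e\mathbf{wt}(e)d(e)}{\sum_e\mathbf{dem}(e)d(e)}.$$
The optimum is the least value of a cut metric. The value of a relaxation is the infimum over its feasible metrics. Only metrics with non-zero denominator are considered.

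### 3.1 Relaxations for SPARSEST CUT

For $x\in\{-1,1\}^V$ write $x_A=\prod_{p\in A}x_p$. A signed measure $\nu$ has moments $\hat\nu(A)=\sum_x\nu(x)x_A$, and $|A|$ is the *order* of the moment. The following definition covers both hierarchies.

**Definition 2.** Let $t\ge3$ and $2\le s\le t$. A *$(t,s)$-solution* on $V$ is a signed measure $\nu$ on $\{-1,1\}^V$, of total mass 1 and invariant under $x\mapsto-x$, with the following property. For every $S\subseteq V$ with $|S|\le t$, some probability distribution on $\{-1,1\}^S$ has moment $\hat\nu(A)$ at every $A\subseteq S$ with $|A|\le s$.

Its *matrix* is $K(p,q)=\sum_x\nu(x)x_px_q$, and its *metric* is $d=(1-K)/2$. The solution is *psd* if $K$ is positive semidefinite.

The local distributions may be taken invariant under $x\mapsto-x$. Solutions are preserved by convex combinations, by restriction and by duplicating points.

A $(t,t)$-solution has non-negative marginals on sets of at most $t$ points, so it is a solution to $t$ Sherali-Adams rounds. Conversely, any Sherali-Adams solution yields one with the same metric: symmetrize it and set the unspecified moments to zero. The psd $(t,t)$-solutions thus describe the relaxation SDP-SC$(t)$ of [KS09], with its objective in ratio form. The metric of a $(t,2)$-solution is $t$-locally $\ell_1$, and the metric of a psd solution has negative type.

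**Definition 3.** Let $w=(w_e)$ be real coefficients on the pairs of a finite set $F$. A metric $d'$ on $V$ *obeys* $w$ if
$$\sum_{\{p,q\}\subseteq F}w_{pq}\,d'(\iota(p),\iota(q))\ge0$$
for every injection $\iota:F\to V$. The *distortion* of $d$ from $d'$ is the infimum of those $D$ for which some positive multiple of $d'$ lies between $d$ and $Dd$.

### 3.2 Our Results

**Theorem 1.** *Fix $t\ge3$ and $2\le s\le t$. Suppose the metric $d_F$ of some psd $(t,s)$-solution on a finite set $F$ satisfies $\sum_ew_ed_F(e)<0$. Then there is $c>0$ such that, for all large $n$, some psd $(t,s)$-solution on $n$ points has positive distances and distortion at least $\exp(c\sqrt{\log\log n})$ from every metric obeying $w$.*

*If "psd" is removed from both the hypothesis and the conclusion, the bound improves to $(\log n)^c$.*

**Theorem 2.** *For each $t\ge4$ there is $c>0$ such that, for all large $n$, the following exist on $n$ points. Here "far" means at distortion at least $\exp(c\sqrt{\log\log n})$.*

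*(a) A $t$-locally $\ell_1$ metric of negative type that is far from every $(t+1)$-locally $\ell_1$ metric.*

*(b) A $t$-locally $\ell_1$ metric of negative type that is far from the metric of every $(5,5)$-solution.*

*(c) A psd $(t,t)$-solution whose metric is far from the metric of every $(t+1,t+1)$-solution.*

*If the examples are not required to be of negative type or psd, the bound improves to $(\log n)^c$.*

The thresholds 4 and 5 are best possible. Every four-point metric embeds isometrically into $\ell_1$ [DL97], and a symmetric distribution on three signs is determined by its pair moments. So a small multiple of any finite metric comes from a $(4,4)$-solution.

The usual duality turns Theorem 2 into SPARSEST CUT instances. Suppose $d$ has distortion greater than $D$ from every member of a closed convex cone $\mathcal Q$ of metrics. Some linear functional is non-negative on $\mathcal Q$ and negative on the box $\{d\le d'\le Dd\}$. Use its positive coefficients as weights and the absolute values of its negative coefficients as demands. Every metric in $\mathcal Q$ then has value at least 1. Evaluating the functional at a corner of the box shows that $d$ has value less than $1/D$.

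## A Gluing Solutions Along Pairs

Sections A to D prove Theorem 1. We call its two halves the *psd case* and the *LP case*. Implied constants depend only on the data in its hypothesis.

**Lemma 3.** *Let $\nu_1,\nu_2$ be $(t,s)$-solutions on $V_1,V_2$, where $V_1\cap V_2=\{u,v\}$. Suppose they have the same strictly positive marginal $\nu_0$ on $\{u,v\}$. Then*
$$\nu(x)=\frac{\nu_1(x|_{V_1})\,\nu_2(x|_{V_2})}{\nu_0(x_u,x_v)}$$
*is a $(t,s)$-solution on $V_1\cup V_2$ with marginals $\nu_1$ and $\nu_2$.*

*Proof.* The symmetry and the marginals are immediate. Write a set of at most $t$ points as $S=S_1\sqcup S_2$ with $S_i\subseteq V_i$. For $A\subseteq S$ put $A_i=A\cap S_i$. The conditional expectation of $x_{A_i}$ under $\nu_i$, given $(x_u,x_v)$, is
$$f_{A_i}(x_u,x_v)=\frac1{4\nu_0(x_u,x_v)}\sum_{J\subseteq\{u,v\}}\hat\nu_i(A_i\triangle J)\,x_J,$$
and $\hat\nu(A)=\mathrm E_{\nu_0}[f_{A_1}f_{A_2}]$. We may assume that neither $S_i$ is empty.

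*Case 1: $|S_1|,|S_2|\ge2$.* Each set $S_i\cup\{u,v\}$ has at most $t$ points. Take symmetric local distributions on these two sets and glue them by the same formula. We check the moments of order at most $s$. Odd moments vanish, and moments with $A_1$ or $A_2$ empty are correct. Otherwise $|A|$ is even and $|A_i\triangle J|\le|A|+1$. Only even sets contribute to $f_{A_i}$, so only moments of order at most $|A|$ are used, and these match.

*Case 2: one of the sets is a singleton, say $S_2=\{p\}$.* The function $f_{\{p\}}$ is odd, so it equals $\alpha x_u+\beta x_v$. Since $t\ge3$, the marginal of $\nu_2$ on $\{p,u,v\}$ is a probability distribution. Hence $|f_{\{p\}}|\le1$, which means $|\alpha|+|\beta|\le1$. Sample as follows, using local distributions of $\nu_1$.

- With probability $|\alpha|$, sample on $S_1\cup\{u\}$ and set $x_p=\mathrm{sgn}(\alpha)x_u$.
- With probability $|\beta|$, sample on $S_1\cup\{v\}$ and set $x_p=\mathrm{sgn}(\beta)x_v$.
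- Otherwise, sample on $S_1$ and let $x_p$ be an independent uniform sign.

The moments inside $S_1$ of order at most $s$ are correct. If $|A_1|<s$, the moment at $A_1\cup\{p\}$ is $\alpha\hat\nu_1(A_1\triangle\{u\})+\beta\hat\nu_1(A_1\triangle\{v\})$, as required. ∎

### A.1 The graph of scales

Mix the given solution with a small amount of the uniform distribution. The violation persists, and all distances now lie in $(0,1)$. Replacing the uniform distribution by one of density $1+\sum\varepsilon_{pq}x_px_q$ moves the distances by any sufficiently small prescribed amounts. We may therefore assume that the solution $\nu_F$ has
$$d_F(e)=\lambda^{-k_e},\qquad \lambda>1,\quad k_e\in\{1,\dots,k\}.$$
These changes preserve the psd property.

Let $L$ be large. The bipartite multigraph $H$ has two kinds of nodes. Each node $a$ carries a point set $F_a$ and a solution $\nu_a$ on it.

- For $0\le j\le2L$, *gadget node* $j$ carries $F$. Its solution is $\nu_F$ with weight $\lambda^{-j}$, mixed with the uniform distribution on the two constant strings. Its metric is $\lambda^{-j}d_F$.
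- For $1\le i\le2L+k$, *pair node* $i$ carries two points at distance $\lambda^{-i}$.

For each $j$ and each pair $e\subseteq F$, an edge joins gadget node $j$ to pair node $j+k_e$. It comes with a fixed bijection between $e$ and the two points of the pair node. The two ends have the same strictly positive marginal on this pair. The graph $H$ has bounded degree and $O(L)$ edges.

### A.2 Solutions on trees

A *cover* of a graph replaces every node by a fibre of one common finite size, and every edge by a perfect matching between the two fibres. In a cover of $H$, a node $v$ above $a$ has *points* $(v,p)$ for $p\in F_a$. Each edge matches two points at one end with two points at the other. Matched points are called *twins*.

Let $T$ be a subtree of a cover. Identify twins along its edges. Let $\nu_T$ be the product of the solutions at its nodes, divided by the product of the pair marginals at its edges. Adding one leaf at a time, Lemma 3 shows that $\nu_T$ is a $(t,s)$-solution and that its marginal on a subtree $T'$ is $\nu_{T'}$. We regard it as a solution on the unidentified points, in which twins receive equal signs.

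In the psd case, put $\kappa=|F|$. For each $a$, choose unit vectors $\mathbf u_{a,p}\in\mathbb R^\kappa$ whose Gram matrix is the matrix of $\nu_a$. For an edge $h$ traversed from $a$ to $b$, let $P_h$ be the linear map that sends the two matched vectors at $a$ to their counterparts at $b$ and vanishes on the orthogonal complement of their span. It is an isometry between two planes, and reversing $h$ transposes it. For a walk $\omega=h_1\cdots h_\ell$, put $P_\omega=P_{h_\ell}\cdots P_{h_1}$.

**Lemma 4.** *In the psd case, suppose the path in $T$ from $v$ to $v'$ lies above the walk $\omega$ from $a$ to $b$. Then the correlation of $(v,p)$ and $(v',q)$ under $\nu_T$ is $\langle P_\omega\mathbf u_{a,p},\mathbf u_{b,q}\rangle$.*

*Proof.* Associate the vector $\sum\alpha_p\mathbf u_{a,p}$ with the linear function $f=\sum\alpha_px_p$. The conditional expectation of $f$ under $\nu_a$, given a matched pair, is odd and hence linear in that pair. It has the same correlation as $f$ with each of the two signs. So its vector is the orthogonal projection of the vector of $f$ onto their plane. Now sum out the nodes of the path one at a time. ∎

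## B Construction of the Instance

Set
$$\eta=\lambda^{-3L},\qquad R=\lceil2\eta^{-1}\ln(1/\eta)\rceil .$$
Fix an orientation of $H$. Given permutations $\pi_h$ on its edges, let $\pi_\omega$ be their composition along a walk, using inverses on reversed edges. We identify permutations with their matrices.

### B.1 A cover carrying vectors

**Lemma 5.** *For some $M$ with $R\le M\le\eta^{-O(1)}$, there are permutations $\pi_h\in S_M$, and in the psd case unit vectors $\mathbf y_{a,p}\in\mathbb R^M$, with the following properties. Let $\omega$ be any non-backtracking walk in $H$, from $a$ to $b$, of length at most $4R$.*

1. *If $\omega$ is closed and has positive length, then $\pi_\omega$ is not the identity.*
2. *In the psd case, $\langle\pi_\omega\mathbf y_{a,p},\mathbf y_{b,q}\rangle=\langle P_\omega\mathbf u_{a,p},\mathbf u_{b,q}\rangle+O(\eta)$ for all $p\in F_a$ and $q\in F_b$.*

*Proof.* Put $\ell=4R$ and $N=\lceil2\ell^2/\eta\rceil$. Independent uniform permutations $\tau_h\in S_N$ define a cover of $H$. Lift a fixed $\omega$ from a fixed starting index $i\in[N]$. While the lift is self-avoiding, its next edge is unexposed, and the other end of that edge is uniform among at least $N-\ell$ nodes. So the lift fails to be self-avoiding with probability at most
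$$\ell^2/(N-\ell)\le\eta.\tag1$$
In the LP case we use just the permutations $\tau_h$. In the psd case we enlarge them as follows.

The sphere $\mathbb S^{\kappa-1}$ can be partitioned into $(O(1)/\delta)^\kappa$ cells of equal measure and diameter at most $\delta$ [FS02, Lemma 21]. Take $\delta=\eta/\ell$, and let $\Theta$ contain one point from each cell. For an orthogonal map $U$, the measures of the intersections $U(\text{cell})\cap\text{cell}'$ form a multiple of a doubly stochastic matrix. By Birkhoff's theorem, there is a permutation $\tilde U$ of $\Theta$ with $\|\tilde U\theta-U\theta\|\le2\delta$ for all $\theta\in\Theta$. Its inverse approximates $U^{-1}$ equally well.

For each oriented edge $h$, choose an isometry $P'_h$ between the orthogonal complements of its two planes, and extend it by zero. Then $U_h^\pm=P_h\pm P'_h$ are orthogonal maps with average $P_h$. Choose independent uniform signs $\epsilon(h,i)$, and define on $[N]\times\Theta$
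$$\pi_h(i,\theta)=\big(\tau_h(i),\ \tilde U_h^{\epsilon(h,i)}\theta\big),\qquad y_{a,p}(i,\theta)=\sqrt\kappa\,\langle\theta,\mathbf u_{a,p}\rangle .$$

Starting from $i$, the walk $\omega$ selects a sequence of orthogonal maps. Let $U$ be their product. The second coordinate of $\pi_\omega(i,\theta)$ is within $2\eta$ of $U\theta$. Comparing the average over $\Theta$ with the integral over the sphere gives
$$\mathrm E_{\theta\in\Theta}\big[y_{a,p}(i,\theta)\,y_{b,q}(\pi_\omega(i,\theta))\big]=\langle U\mathbf u_{a,p},\mathbf u_{b,q}\rangle+O(\eta).\tag2$$
If the lift is self-avoiding, it uses independent signs, and the mean of $U$ over these signs is $P_\omega$. By (1), the average of (2) over $i$ therefore has expectation $\langle P_\omega\mathbf u_{a,p},\mathbf u_{b,q}\rangle+O(\eta)$. This average is bounded by $\kappa$ in absolute value.

In both cases, take the disjoint union of $Q$ independent copies of the construction. By (1), property 1 fails for a given $\omega$ with probability at most $\eta^Q$. In the psd case, Hoeffding's inequality shows that the average over the copies deviates from its expectation by more than $\eta$ with probability at most $2e^{-Q\eta^2/(2\kappa^2)}$. There are $e^{O(\ell)}$ choices of $(\omega,p,q)$, so $Q=O(\ell/\eta^2)$ suffices for a union bound.

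Finally, walks of length zero show that each $y_{a,p}$ has mean square $1+O(\eta)$. Scaling these functions to unit vectors gives property 2. ∎

Let $G$ be the cover of $H$ on $V(H)\times S_M$ in which an edge $h$ from $a$ to $b$ joins $(a,g)$ to $(b,\pi_hg)$. By property 1, its girth exceeds $4R$.

### B.2 A cover with a random partition

We use the following form of [BKS+10, Theorem 1].

**Theorem 6 ([BKS+10]).** *There is an absolute constant $\epsilon_1\in(0,\frac12]$ with the following property. For $r\le m-2$, let $\mathcal R$ be the space of polynomials $\mathbb F_2^m\to\mathbb F_2$ of degree at most $m-r-1$. Suppose $f$ has Hamming distance $\Delta$ from $\mathcal R$. Then the sum of $f$ over a uniformly random affine subspace of codimension $r$ is 1 with probability at least $\min(2^{-r-1}\Delta,\epsilon_1)$.*

We also use standard facts about $\mathcal R$. Its members sum to zero on every such subspace, and it is invariant under invertible linear changes of variables. It has minimum distance $2^{r+1}$ and codimension at most $(m+1)^r$.

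For a node $z$ in a cover of $G$, write $\bar z$ for its image in $G$. A set of nodes is *local* if their images are pairwise within distance $R$ in $G$. A relation is *good* for a set of nodes if its restriction to that set is an equivalence relation with local classes.

**Lemma 7.** *There are a cover $Z$ of $G$ and a random reflexive, symmetric relation $\sim$ on its nodes such that:*

1. *Two adjacent nodes are related with probability at least $1-\eta$.*
2. *If $\mathrm{dist}_G(\bar z,\bar z')>R$, then $\Pr[z\sim z']\le\eta$.*
3. *For each set of at most $t$ nodes, $\sim$ is good with probability at least $1-t^2\eta$.*

*In the psd case, $\sim$ is always an equivalence relation and $\log\log|Z|=O(L^2)$. In the LP case, $\log\log|Z|=O(L)$.*

*Proof.* **LP case.** Let $Z=G$, and keep each edge independently with probability $e^{-\eta}$. Relate two nodes if a path of at most $2R$ kept edges joins them. By the girth bound, two nodes are joined by at most one path of length at most $2R$. Properties 1 and 2 follow. If all related pairs in a set are within distance $R$, then $\sim$ is transitive on that set, which gives property 3. The size bound follows from $|G|=O(L\cdot M!)$.

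**Psd case.** Let $m=M^2$, and identify $\mathbb F_2^m$ with the $M\times M$ matrices over $\mathbb F_2$. Let $r$ be least with $\epsilon_12^r\ge R$.

Define $G^+$ like $G$, but allow $g$ to be any matrix. Then $G$ is a union of components of $G^+$. A set of edges of $G^+$ is a tuple $\psi=(\psi_h)_{h\in E(H)}$ of functions $\mathbb F_2^m\to\mathbb F_2$. Its boundary $\partial\psi$, the set of nodes of odd degree, is likewise a tuple indexed by $V(H)$. Since $g\mapsto\pi_hg$ is linear and invertible,
$$\partial\big(\mathcal R^{E(H)}\big)\subseteq\mathcal R^{V(H)}.\tag3$$

Let $W$ be the space of edge sets modulo $\mathcal R^{E(H)}$. The graph $Z$ has node set $V(G)\times W$. An edge $e=vv'$ of $G$ joins $(v,\sigma)$ to $(v',\sigma+\{e\})$. Since $\log m$ and $r$ are $O(L)$, we have $\dim W\le e^{O(L^2)}$, which gives the size bound.

For each $h$, independently sample a Poisson number of uniform affine subspaces of codimension $r$, with mean $\eta2^r$. Declare $(v,\sigma)\sim(v',\sigma')$ if both of the following hold:

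- the two nodes lie in the same component of $Z$;
- for every $h$, the function $\sigma_h+\sigma'_h$ sums to zero on each subspace sampled for $h$.

This is a well-defined equivalence relation. A given point lies in a sampled subspace with probability $2^{-r}$, so adjacent nodes are related with probability $e^{-\eta}$.

For property 2, take $(v,\sigma)$ and $(v',\sigma')$ in the same component. Let $\psi$ be a smallest edge set representing $\sigma+\sigma'$. By Theorem 6, the two nodes are related with probability at most
$$\exp\Big(-\eta\sum_h\min\big(\tfrac12|\psi_h|,\ \epsilon_12^r\big)\Big)\le\exp\Big(-\tfrac\eta2\min(|\psi|,R)\Big).$$
This is at most $\eta$ if $|\psi|\ge R$.

Suppose instead that $|\psi|<R$. Project a walk between the two nodes to $G$. Its edge set modulo 2 also represents $\sigma+\sigma'$, and has boundary $\{v\}+\{v'\}$. By (3),
$$\partial\psi+\{v\}+\{v'\}\in\mathcal R^{V(H)}.$$
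The left side has weight at most $2R<2^{r+1}$, so it is zero. Thus $v=v'$ or $\psi$ contains a path from $v$ to $v'$. Such a path lies in $G$, so $\mathrm{dist}_G(v,v')<R$. This proves property 2, and property 3 follows by a union bound. ∎

The instance is the set $X$ of all points $(z,p)$ of all nodes of $Z$. Twins are *not* identified. The relation $\sim$ and the words "local" and "good" apply to points through their nodes.

## C Construction of the Approximate Solution

### C.1 The local distributions

Let $C\subseteq X$ be a non-empty local set. The shortest paths between the images of its nodes lie in a ball of radius $3R/2$ in $G$. By the girth bound, their union is a tree $T$. Giving $(z,p)$ the sign of $(\bar z,p)$ under $\nu_T$ defines a $(t,s)$-solution $\nu_C$ on $C$. By Section A.2, its marginal on $C'\subseteq C$ is $\nu_{C'}$.

For $S\subseteq X$ with $|S|\le t$, define a distribution $\mu_S$ as follows.

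1. Sample $\sim$. If it is not good for $S$, output uniformly random signs.
2. Otherwise, sample independently on each class $C\subseteq S$, using a probability distribution that has the same moments as $\nu_C$ up to order $s$.

For $A\subseteq X$ with $|A|\le s$, define
$$\phi(A)=\mathrm E_\sim\Big[\mathbf 1\{\sim\text{ is good for }A\}\prod_{C\text{ a class of }A}\hat\nu_C(C)\Big].$$
The expression inside the expectation lies in $[-1,1]$. We have $\phi(\emptyset)=1$, and $\phi$ vanishes on odd sets. If $A\subseteq S$ and $\sim$ is good for $S$, this expression equals the conditional mean of $x_A$ in the procedure above. Lemma 7 therefore gives
$$|\mathrm E_{\mu_S}[x_A]-\phi(A)|\le2t^2\eta.\tag4$$

Two special cases follow directly from the definition.

- On two points of one node above $a$, the value of $\phi$ is their correlation under $\nu_a$.
- On two twins, the value of $\phi$ is at least $1-\eta$.

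### C.2 The vector solution

This step is needed only in the psd case. If $\bar z=(a,g)$ and $\bar z'=(b,g')$, put
$$\Gamma\big((z,p),(z',q)\big)=\Pr[z\sim z']\cdot\big\langle g^{-1}\mathbf y_{a,p},\ g'^{-1}\mathbf y_{b,q}\big\rangle .$$

**Lemma 8.** *The matrix $\Gamma$ is positive semidefinite with unit diagonal. On pairs of distinct points it differs from $\phi$ by $O(\eta)$.*

*Proof.* The first factor is an average of matrices of equivalence relations, and the second is a Gram matrix. Their entrywise product is positive semidefinite, and its diagonal entries are 1.

If $\mathrm{dist}_G(\bar z,\bar z')>R$, then $\phi=0$, while $|\Gamma|\le\eta$ by Lemma 7.

Otherwise, the shortest path lies above a non-backtracking walk $\omega$, and $g'=\pi_\omega g$. The second factor is then $\langle\pi_\omega\mathbf y_{a,p},\mathbf y_{b,q}\rangle$. By Lemma 4, the value of $\phi$ is $\Pr[z\sim z']\,\langle P_\omega\mathbf u_{a,p},\mathbf u_{b,q}\rangle$. Lemma 5 completes the proof. ∎

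## D The Final Solution

### D.1 Removing the error

The following is a form of the correction arguments in [KS09, RS09].

**Lemma 9.** *Let $\phi$ be a real function on the subsets of $X$ of size at most $s$, with $\phi(\emptyset)=1$, that vanishes on odd sets. Suppose every set $S$ of at most $t$ points has a distribution $\mu_S$ whose moments of order at most $s$ are within $\varepsilon$ of $\phi$. Then there is a $(t,s)$-solution $\nu$ with*
$$\hat\nu(A)=\frac{\phi(A)}{1+2^t\varepsilon}\qquad\text{for }1\le|A|\le s.$$

*Proof.* Set the higher moments of $\nu$ to zero. On $\{-1,1\}^S$, consider the function
$$\mu_S(x)+2^{-|S|}\Big(2^t\varepsilon+\sum_{A\subseteq S,\ 1\le|A|\le s}\big(\phi(A)-\hat\mu_S(A)\big)x_A\Big).$$
It is non-negative and has total mass $1+2^t\varepsilon$. Its moment at $A$ is $\phi(A)$ for $1\le|A|\le s$. Normalizing it gives the required distribution. ∎

In the psd case, first replace the values of $\phi$ on pairs by those of $\Gamma$. By (4) and Lemma 8, in either case Lemma 9 applies with some $0<\varepsilon=O(\eta)$. In the psd case, the resulting matrix is $(\Gamma+2^t\varepsilon I)/(1+2^t\varepsilon)$, which is positive semidefinite.

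Let $d$ be the metric of the resulting solution. Distinct points have positive distance, because their correlation is at most $1/(1+2^t\varepsilon)$. Writing $d_a$ for the metric of $\nu_a$, we have
$$d\big((z,p),(z,q)\big)=d_a(p,q)+O(\eta)\ \text{ for $z$ above }a,\qquad d=O(\eta)\ \text{ on twins.}\tag5$$

### D.2 Computation of the distortion

Let $d'$ be a metric that obeys $w$ and satisfies $d\le d'\le Dd$. Let $f_i$ be $\lambda^i$ times the average $d'$-distance between the two points of a node above pair node $i$. By (5) and the choice $\eta=\lambda^{-3L}$, for large $L$,
$$\tfrac12\le f_i\le2D\qquad(1\le i\le2L+k).$$

Apply the inequality $w$ to the copy of $F$ at each node above gadget node $j$. Replace each pair $e$ by its twin pair. By the triangle inequality and (5), this changes its $d'$-length by $O(D\eta)$. The edges above a given edge of $H$ form a perfect matching, so averaging over the fibre and multiplying by $\lambda^j$ gives
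$$\sum_e\beta_e\,f_{j+k_e}\ge-O(D\lambda^{-L})\qquad(0\le j\le2L),\tag6$$
where $\beta_e=w_ed_F(e)$. By hypothesis, $\sum_e\beta_e=-\beta$ for some $\beta>0$.

Choose a constant $0<\gamma\le\ln\lambda$ with $(e^{\gamma k}-1)\sum_e|\beta_e|\le\beta/2$, and put $\rho_j=e^{-\gamma|j-L|}$. Multiply (6) by $\rho_j$ and sum over $j$. The right side is $-O(De^{-\gamma L})$.

On the left side, for $k\le i\le2L$, the coefficient of $f_i$ is
$$\sum_e\beta_e\,\rho_{i-k_e}\le-\tfrac\beta2\rho_i .$$
These terms are all negative, and the term $i=L$ is at most $-\beta/4$. There are fewer than $2k$ other indices, each with coefficient $O(e^{-\gamma L})$. Hence $\beta/4\le O(De^{-\gamma L})$, that is,
$$D=\Omega(e^{\gamma L}).$$

Given a large $n$, Lemma 7 allows $|X|\le n$ with $L=\Omega(\sqrt{\log\log n})$ in the psd case, and with $L=\Omega(\log\log n)$ in the LP case. Pad $X$ to exactly $n$ points using independent uniform signs. This preserves feasibility, the psd property and the positivity of distances, and it cannot lower the distortion. Theorem 1 follows. ∎

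## E Separating the Relaxations

Fix $t\ge4$. For each part of Theorem 2, it suffices to find one finite psd solution of the required kind whose metric is not a positive multiple of a metric in the target class.

Indeed, on a fixed finite set $F$, each target class generates a polyhedral cone. A metric outside that cone is separated from it by some $w$. The target classes are closed under restriction and relabeling, so all their members obey $w$. Both halves of Theorem 1 then apply.

### E.1 From $t$ points to $t+1$ points

We violate a hypermetric inequality (see [DL97]). Choose $b_0\in\{1,2\}$ with $b_0+t$ odd, and let $b_1=\dots=b_t=1$. Take unit vectors $\mathbf u_1,\dots,\mathbf u_t$ with common inner product $\frac{b_0^2-t}{t(t-1)}$. Their sum has length $b_0$, so there is a unit vector $\mathbf u_0$ with $\sum_{i=0}^tb_i\mathbf u_i=0$.

The Gram matrix is the matrix of a $(t,2)$-solution. By symmetry there are two subsets to check.

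- On $\{1,\dots,t\}$, use a symmetric exchangeable distribution with $|\sum x_i|\in\{b_0-1,b_0+1\}$ and $\mathrm E(\sum x_i)^2=b_0^2$.
- On $\{0,\dots,t-1\}$, let $Y=x_0\sum_{i=0}^{t-1}b_ix_i$ equal $0$ with probability $\frac34$, and $\pm2$ with probabilities $\frac18\pm\frac{b_0}{4t}$. These values are attainable, by parity and because $b_0+2\le t-1$. Given $Y$, choose $x$ uniformly. Then $\mathrm EY=b_0/t=\langle\mathbf u_0,-\mathbf u_t\rangle$ and $\mathrm EY^2=1=\|\mathbf u_t\|^2$. By exchangeability of $x_1,\dots,x_{t-1}$, these two equations force the correct pair correlations.

Now negate $b_i$ and $\mathbf u_i$ together for some indices, so that $\sum b_i=1$. This preserves feasibility. The resulting metric satisfies
$$\sum_{i,j}b_ib_j\,d(i,j)=\tfrac12\Big(1-\Big\|\sum_i b_i\mathbf u_i\Big\|^2\Big)=\tfrac12.$$
For a cut $x$, the same expression equals $\frac12(1-(\sum b_ix_i)^2)\le0$, because $\sum b_ix_i$ is odd. So this $(t+1)$-point metric is not $\ell_1$. This proves Theorem 2(a).

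### E.2 Links

A *link* between pairs $\{p_1,p_2\}$ and $\{p_3,p_4\}$ consists of four new points $p'_1,\dots,p'_4$. Joining $p_i$ to $p'_j$ for $i\ne j$ makes the eight points a 3-cube, in which the two given pairs are diagonals of opposite faces.

Whenever $x_{p_1}x_{p_2}=x_{p_3}x_{p_4}$, the formula
$$x_{p'_i}=\tfrac12(x_{p_1}+x_{p_2}+x_{p_3}+x_{p_4})-x_{p_i}\tag7$$
produces signs. The resulting cut is trivial or separates two opposite faces. So the metric of any signed measure supported on such assignments makes the link *tight*: for every two-edge path $u,v,v'$ in the cube, $d(u,v')=d(u,v)+d(v,v')$. Tightness is unaffected by scaling the metric.

**Lemma 10.** *Suppose a link is tight for the metric of an $(r,r)$-solution $\mu$. Then for every set $B$ of at most $r-3$ points,*
$$\hat\mu(B\triangle\{p_1,p_2\})=\hat\mu(B\triangle\{p_3,p_4\}).$$

*Proof.* On a two-edge path $u,v,v'$, the function $(1-x_ux_v)+(1-x_vx_{v'})-(1-x_ux_{v'})$ is non-negative and has mean zero. It therefore vanishes almost surely under the marginal on $B\cup\{u,v,v'\}$. Hence
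$$\delta(u,v)=\sum_x\mu(x)\,x_B(1-x_ux_v)$$
is additive along two-edge paths.

Each diagonal of a face can be computed along two such paths. Adding or subtracting the two resulting equations shows that opposite edges of the face have equal $\delta$. So all parallel edges of the cube have equal $\delta$, and therefore $\delta(p_1,p_2)=\delta(p_3,p_4)$. ∎

### E.3 Local embeddability against five rounds

Take points $a_0,\dots,a_t,b_0,\dots,b_{t+1}$ with orthonormal vectors, and put $a_{t+1}=a_0$. For $0\le i\le t$, add a link between $\{a_i,b_i\}$ and $\{a_{i+1},b_{i+1}\}$. Define the vectors of its new points by the linear formula (7).

A set of at most $t$ points misses all four new points of some link $i$. Let $x_{a_0},\dots,x_{a_t},y,y'$ be independent uniform signs. Put $x_{b_j}=x_{a_j}y$ for $j\le i$, and $x_{b_j}=x_{a_j}y'$ for $j>i$. The signs of the points $a_j,b_j$ are pairwise uncorrelated, and (7) extends them to every link other than link $i$. By linearity, all correlations agree with the vectors. We thus have a psd $(t,2)$-solution. Every link is tight for its metric $d$, since it is retained in one of these distributions.

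Suppose a $(5,5)$-solution $\mu$ has metric $\theta d$ with $\theta>0$. Apply Lemma 10 to the links in order, with $B=\{a_0,b_0\}$. This gives
$$1=\hat\mu(B\triangle\{a_0,b_0\})=\hat\mu(B\triangle\{a_0,b_{t+1}\})=\hat\mu(\{b_0,b_{t+1}\})=1-\theta,$$
a contradiction. This proves Theorem 2(b).

### E.4 From $t$ rounds to $t+1$ rounds

We put negative mass on two cuts of a $(t+1)$-point set, and use links to record its higher moments as distances.

**The core.** Let $C=\{0,\dots,t\}$. Its $2^t$ cuts, including the trivial one, form the group $\{-1,1\}^C/\pm$. Let $\xi_1$ be negative exactly on $\{1\}$, and let $\xi_2$ be negative exactly on $\{2,3\}$. Since $t\ge4$, these two cuts do not differ by moving a single point. Give each of them weight $-\frac12$, give every other cut weight $1$, and normalize. The resulting symmetric signed measure has matrix
$$\frac{2^tI-\frac32(\xi_1\xi_1^{\mathsf T}+\xi_2\xi_2^{\mathsf T})}{2^t-3},$$
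which is positive semidefinite because $3(t+1)\le2^t$.

**Islands.** For each even set $A\subseteq C$ with $2\le|A|\le t$, split $A$ into pairs $e_1,\dots,e_\ell$. Add an *island* of new points $o_0,\dots,o_\ell$. Let $x_{o_0}$ be a fresh uniform sign, and put $x_{o_i}=x_{o_{i-1}}x_{e_i}$.

**Chains.** Join each $e_i$ to $\{o_{i-1},o_i\}$ by a chain of $t+1$ links, passing through $t$ new pairs. For each new pair $\{a,b\}$, let $x_a$ be a fresh uniform sign and put $x_b=x_ax_{e_i}$. Link points are given by (7).

This defines a symmetric signed measure $\nu$. Let $d$ be its metric. Every link is tight for $d$.

**Feasibility.** First restrict $\nu$ to the core and the islands, which we call *blocks*. On a set $S$ of at most $t$ points, the marginal is determined by the relative signs within each block, together with one independent uniform sign per block. The relative signs are characters of the cut of the core.

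If at most $t-2$ characters suffice, each non-empty level set contains at least four cuts and so has positive mass. Otherwise $S$ consists of $t$ points of a single block. Islands have fewer than $t$ points, so this block is the core. Each level set then consists of two cuts differing in one point, and again has positive mass. So the restriction is a $(t,t)$-solution. The same count shows that its marginals on the pairs $e_i$ and $\{o_{i-1},o_i\}$ are strictly positive.

Now let $S$ be any set of at most $t$ points. In each chain, delete the four new points of a link whose new points miss $S$. The chain falls into two pieces. The signs on each piece depend only on fresh signs and on the pair to which the piece is attached. The remaining measure is therefore obtained from the blocks by gluing on probability distributions along pairs. By Lemma 3, its marginal on $S$ is non-negative. Thus $\nu$ is a $(t,t)$-solution.

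Without the link points, its matrix is block diagonal. One block is the core, and the others are islands or pairs, whose marginals are probability distributions. This matrix is therefore positive semidefinite. The link points are linear combinations of these points, so $\nu$ is psd.

**Infeasibility at the next level.** Suppose a $(t+1,t+1)$-solution $\mu$ has metric $\theta d$ with $\theta>0$. For the island of $A$, put
$$A_i=(\{o_0\}\triangle\{o_i\})\cup e_{i+1}\cup\dots\cup e_\ell,$$
so that $A_0=A$ and $A_\ell=\{o_0,o_\ell\}$. The set $B=A_{i-1}\setminus e_i$ has at most $|A|-2\le t-2$ points. Lemma 10, applied along the chain of $e_i$, gives $\hat\mu(A_{i-1})=\hat\mu(A_i)$. Therefore
$$\hat\mu(A)=1-2\theta\,d(o_0,o_\ell)=1-\theta+\theta\hat\nu(A).\tag8$$
The two ends of (8) also agree for $A=\emptyset$.

Let $f$ be the indicator function of $\{\pm\xi_1,\pm\xi_2\}$ on $\{-1,1\}^C$. Its Fourier expansion contains only even sets. If $C$ itself is even, its coefficient vanishes, because $\xi_1$ and $\xi_2$ have opposite parity. So (8) applies to every term, and
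$$\sum_x\mu(x)f(x|_C)=(1-\theta)f(1,\dots,1)+\theta\sum_x\nu(x)f(x|_C)=-\frac{\theta}{2^t-3}<0.$$
This is impossible, since the marginal of $\mu$ on the $t+1$ points of $C$ is a probability distribution. This proves Theorem 2(c). ∎
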